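# The Exact Capacity of Deterministic One-Pass Black-Box Schemes for Finding the n Best Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm LCM-GSS of Scheffer and Wrobel finds the $n$ approximately best of $N$ hypotheses with a buffer of size $b>n$. It calls a sequential sampler as a black box, and the errors of the calls accumulate. We determine how much of this accumulation is unavoidable for schemes that see only which hypotheses the sampler selects. A deterministic one-pass scheme whose calls have error $\eta$ can guarantee error $d\eta$ if and only if $N\le n-1+\binom{d+b-n}{d}$. For $b=2n$ and fixed $n$, our algorithm lowers the accumulated error from order $N\eta$ to order $N^{1/n}\eta$. The formula remains exact for randomized schemes that fail with probability below $1/N$. We prove logarithmic lower bounds for constant confidence and, if the sampler may depend on the loading order, for several passes. Finally, for fixed $b-n$, we determine up to a constant factor the least total cost of a deterministic one-pass scheme that pays $\eta^{-\alpha}$ for a call with error $\eta$.

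## 1 Introduction

Pattern discovery tasks often ask for the $n$ hypotheses of highest utility, where utility has to be estimated from random database records. Sequential samplers such as GSS [10] solve this problem up to a prescribed error, and they stop as soon as the data allow. They keep all competing hypotheses in memory.

Scheffer and Wrobel [11] removed this requirement. Their algorithm LCM-GSS reads the hypotheses from a generator, reduces each buffer load to $n$ candidates with GSS, and reduces the candidates again in further layers. With $d$ layers, each call must be $d$ times as precise as the final answer, which typically multiplies its worst-case sample size by $d^2$. The analysis uses nothing about GSS except its guarantee. We ask how far any scheme of this kind can be improved.

We answer the question exactly for one pass over the hypotheses in worst-case order. Calls with error $\eta$ can guarantee a final error of $d\eta$ for

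$$n-1+\binom{d+b-n}{d}\tag{1}$$

hypotheses and no more. The upper limit holds for deterministic schemes and for randomized schemes with failure probability below $1/N$. Layering turns out to be optimal when $n=1$ or $b=n+1$. In general it is far from optimal, because it spends $n$ buffer slots on every intermediate result, and we show that one slot is enough.

We also bound what can be gained from constant confidence, from restarting the generator, and from choosing a different precision for every call. All our lower bounds concern black-box schemes. They do not cover algorithms that store numerical utility estimates.

Section 2 reviews related research and Section 3 defines the model. We recall layered sampling in Section 4, present our algorithm in Section 5, and prove the lower bounds in Section 6. Section 7 treats the total cost. Section 8 gives a numerical comparison, and Section 9 discusses what remains open.

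## 2 Prior Work

A sampler with error $\eta$, applied to two hypotheses, is an imprecise comparator in the sense of Ajtai, Feldman, Hassidim and Nelson [2]. They show that ordering items by their wins in a round-robin tournament has error at most $2\eta$, and they study the trade-off between error and number of comparisons. Acharya et al. [1] reach error $2\eta$ for the maximum with linearly many randomized comparisons, and Trevisan [12] limits the number of rounds. In these works every item remains available. The same holds for the memory-bounded hypothesis selection of Aliakbarpour, Bun and Smith [3], where it is the examples that arrive in a stream. Our results give the price of a bounded buffer in the model of [2] up to an additive $4\eta$ (Corollary 2).

Assadi and Wang [4] and Jin et al. [8] study streams of bandit arms with bounded memory. Their algorithms for approximately best arms attain optimal sample sizes with very little memory, using access to the sampled rewards. Indeed, errors do not accumulate if one estimates every utility to within $\varepsilon/2$ and keeps the $n$ best estimates. We study what is possible when only the outcome of a selection is used, as in the analysis of [11], or is all that is available, as in [2].

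Several of our ingredients have precedents. Slowly decreasing sequences are known to mislead comparison algorithms [2, 4], and elimination against a pivot is used in [2]. Binomial schedules occur in the data structures of Bentley and Saxe [5] and in Griewank's checkpointing [6]; for $n=1$, LCM-GSS itself follows one. Exponents that approach 1 geometrically, as in Section 7, arise in [2] for a different trade-off.

## 3 Problem Setting

Let $H$ contain $N>n$ hypotheses with unknown utility $f:H\to\mathbb R^{\ge0}$, and let $b>n$. Throughout, we write

$$s=b-n,\qquad M=N-n+1,\qquad d^*=\min\Big\{d:\tbinom{d+s}{s}\ge M\Big\}.$$

**Definition 1 (Selector).** A set $G\subseteq B$ has *error at most $\eta$ in $B$* if $f(x)\le f(y)+\eta$ for all $x\in B\setminus G$ and $y\in G$. A *selector* answers each call $\mathrm{Select}(k,\eta,B)$ with a $k$-element subset that has error at most $\eta$ in $B$. We call $\eta>0$ the *tolerance* of the call. A selector is *stateless* if, for given $f$, its answer is a function of $(k,\eta,B)$.

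**Definition 2 (Scheme).** A *one-pass scheme* holds at most $b$ hypotheses. It may load the next hypothesis from the generator into a free slot, discard a hypothesis for good, or call the selector on a subset of the buffer. It finally returns $n$ hypotheses from the buffer. It knows $N$, may toss coins and may keep unlimited notes, but it learns about $f$ only from the selector.

A scheme *fails* if its result has error greater than $\varepsilon$ in $H$. It is *$(\varepsilon,\delta)$-correct* if it fails with probability at most $\delta$ for every $f$ and every selector.

This is the guarantee of the approximate $n$-best hypotheses problem in [11]. Given a valid utility confidence bound, GSS answers a call correctly with any prescribed probability [10]. A deterministic scheme with at most $T$ calls therefore becomes a sampling algorithm when each call is run on fresh examples with failure probability $\delta/T$. For averages of bounded quantities, Hoeffding's bound [7] limits each call to $O(\eta^{-2}\log(bT/\delta))$ examples.

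## 4 Layered Sampling

We briefly recall the capacity of LCM-GSS. One layer handles $L(1,b)=b$ hypotheses. With $d$ layers, the algorithm runs its $(d-1)$-layer version repeatedly, and every run leaves $n$ more candidates in the buffer. Hence

$$L(d,b)=(b\bmod n)+\sum_{i=1}^{\lfloor b/n\rfloor}L\big(d-1,\;b-(i-1)n\big).\tag{2}$$

For $b=qn$, induction on $d$ gives

$$L(d,qn)=n\binom{d+q-1}{d}.\tag{3}$$

Equation 2 is the recursion described in the proof of Lemma 1 in [11]. The statement of that lemma omits the shrinking of the buffer and yields $nq^d$. Theorem 2 below shows that no scheme has a capacity exponential in $d$, so the analysis in [11] has to be read with Equation 2.

As a polynomial in $d$, Equation 3 has degree $b/n-1$, whereas Equation 1 has degree $b-n$.

## 5 Selection with Anchors

Our algorithm (Table 1) keeps a single *pool* $Q$ of $n-1$ hypotheses, shared by all intermediate results. An intermediate result is represented by one further hypothesis, its *anchor*, which is approximately the worst of its $n$ candidates.

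Sharing creates a risk. The pool could lose $\eta$ with every update, so that an old anchor would no longer stand for $n$ good hypotheses. We prevent this by admitting a new hypothesis only if it wins against every stored anchor.

**Table 1.** Anchored selection

---

**Input:** $n$, buffer size $b>n$, depth $d\ge1$, tolerance $\eta$. **Output:** $n$ hypotheses.

1. Load the first $n-1$ hypotheses into $Q$. **Let** $A:=\emptyset$ (the stored anchors).
2. **Call** Round($d$).
3. **Return** $Q\cup A$.

**Round(1):**

- (a) Load hypotheses until the buffer is full or $H$ is exhausted. **Let** $Y$ be the set just loaded.
- (b) Discard from $Y$ every $y$ with $\mathrm{Select}(1,\eta,\{a,y\})=\{a\}$ for some $a\in A$.
- (c) **If** $Y\neq\emptyset$ **Then Let** $G:=\mathrm{Select}(n,\eta,Q\cup Y)$, discard the rest of $Q\cup Y$, **Let** $Q:=\mathrm{Select}(n-1,\eta,G)$, and add the remaining element of $G$ to $A$.

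**Round($j$), for $j>1$:**

- (d) **While** the buffer is not full and $H$ is not exhausted, **Call** Round($j-1$).
- (e) Of the anchors created during this call, discard all but the newest.

---

A call of Round keeps all anchors that existed before it and *leaves* at most one new anchor. The recursion needs no stack: it suffices to label every anchor with the level of the innermost active call during which it was created. The notes thus take $O(b\log N)$ bits for $d\le N$.

**Lemma 1.** *If Round($j$) is entered with $u\ge1$ free slots, then it exhausts $H$ or loads at least $\binom{j+u-1}{j}$ hypotheses.*

*Proof.* Suppose that $H$ is not exhausted. For $j=1$, the call loads $u$ hypotheses. For $j>1$, each subcall reduces the number of free slots by at most one, and the loop runs until none is left. Subcalls are therefore entered with each of $u,u-1,\dots,1$ free slots. By induction they load at least
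$$\sum_{v=1}^u\binom{j+v-2}{j-1}=\binom{j+u-1}{j}$$
hypotheses. ⋄

**Theorem 1.** *If $N\le n-1+\binom{d+s}{s}$, then anchored selection returns $n$ hypotheses with error at most $d\eta$ in $H$. It makes at most $(s+2)M$ calls, all with tolerance $\eta$.*

*Proof.* Round($d$) starts with $s+1$ free slots, so it loads all of $H$ by Lemma 1. Round(1) is entered only with a free slot, hence with $|A|\le s$, and it loads at least one hypothesis. This gives the bound on the number of calls.

Let $G_1,\dots,G_T$ be the sets formed in step (c), and let $a_t\in G_t$ be the corresponding anchors. We have $T\ge1$, since $A$ is empty during the first round. The newest anchor is never discarded, so the result is $G_T$. Let $f_{\min}$ be the least utility in $G_T$. If $d=1$, then $G_T=\mathrm{Select}(n,\eta,H)$ and we are done. Let $d\ge2$.

The algorithm maintains the invariant that $f(a)\le f(q)+\eta$ for all $a\in A$ and $q\in Q$. To see this, note that after step (b) the inequality holds for all $q\in Q\cup Y$. It therefore holds for the old anchors and the new pool. For the new anchor, it follows from the second call in step (c). The same reasoning gives

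$$f(a)\le f(g)+\eta\quad\text{for all }g\in G_t,\text{ if $a=a_t$ or $a\in A$ when $G_t$ is formed.}\tag{4}$$

We claim that an anchor $a$ left by a call Round($j$) with $j<d$ satisfies

$$f(a)\le f_{\min}+(d-j)\eta.\tag{5}$$

We use downward induction on $j$. The enclosing call Round($j+1$) stores $a$ until its step (e), and then leaves its newest anchor $a_t$. Equation 4 therefore applies to $a$ and $G_t$. If $j+1=d$, then $t=T$ and Equation 5 follows. Otherwise the induction hypothesis gives $f(a)\le f(a_t)+\eta\le f_{\min}+(d-j)\eta$.

Every anchor is left by some call Round(1), so every anchor has utility at most $f_{\min}+(d-1)\eta$. Any other hypothesis outside $G_T$ was discarded in step (b) or (c). Its utility exceeds that of some anchor by at most $\eta$: in step (b) this is the anchor it lost to, and in step (c) it is the new anchor. ⋄

## 6 Lower Bounds

We call the first $n-1$ hypotheses *heavy*. The others are *ordinary*, and we number them $1,\dots,M$ in order of arrival. The *reference order* ranks them as $1<2<\dots<M$, with the heavy hypotheses on top in a fixed order. The *reference answer* to a call consists of the top $k$ elements of $B$ in this order.

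With each utility $f$ we associate a stateless selector. It gives the reference answer whenever that answer is permitted, and the true $k$ best hypotheses otherwise, with ties broken in a fixed way.

Fix the coins of a one-pass scheme. Its *reference run* is the run in which it receives only reference answers. We call this run *regular* if it returns the heavy hypotheses together with $M$.

For ordinary $x<y$, we say that $x$ *meets* $y$ if, in the reference run, $x$ is still in the buffer when $y$ is loaded. A regular run never discards a heavy hypothesis, so it has two properties:

- If $x$ meets $y$, then $x$ meets every $y'$ with $x<y'\le y$.
- Every $y$ is met by at most $s$ elements.

We call any relation on an interval of integers with these properties an *$s$-schedule*. A function $\varphi$ *fits* the schedule if $\varphi(x)\le\varphi(y)+1$ whenever $x$ meets $y$. A *profile of height $D$* is a function from the interval to $\{0,\dots,D\}$ that attains $D$ and vanishes at the last element.

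Suppose that all tolerances are at least $\eta$, where $\varepsilon<D\eta\le2\varepsilon$. The second inequality is no restriction, since we may decrease $\eta$. We define utilities that equal $2\varepsilon$ on the heavy hypotheses. On the ordinary ones, $f_0$ equals $2\varepsilon$ at $M$ and $0$ elsewhere, and $f_\varphi=\eta\varphi$ for a profile $\varphi$ of height $D$.

**Lemma 2.** *Fix the coins. If the reference run is not regular, then the scheme fails on $f_0$. If it is regular and $\varphi$ fits its schedule, then the scheme fails on $f_\varphi$.*

*Proof.* The utility $f_0$ is nondecreasing in the reference order, so the run on $f_0$ is the reference run. The only acceptable result consists of the heavy hypotheses and $M$.

Two ordinary hypotheses that occur in the same call meet. If $\varphi$ fits, every answer of the reference run is therefore permitted for $f_\varphi$, and the run on $f_\varphi$ is again the reference run. It returns $M$, which has utility $0$, and omits a hypothesis of utility $D\eta>\varepsilon$. ⋄

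The next lemma provides a short list of profiles, fixed in advance, of which at least one fits any given schedule.

**Lemma 3.** *Let $d,s\ge0$ and $m=\binom{d+s}{s}+1$. There is a family $\Phi(d,s)$ of at most $m-1$ profiles of height $d+1$ on $\{1,\dots,m\}$ such that every $s$-schedule is fitted by one of them.*

*Proof.* If $d=0$ or $s=0$, then $m=2$ and the single profile $(d+1,0)$ suffices. Otherwise let $a=\binom{d-1+s}{s}$, so that $m-a=\binom{d+s-1}{s-1}+1\ge2$. We form two kinds of profiles.

1. For $\psi\in\Phi(d,s-1)$, place $\psi$ on $\{a+1,\dots,m\}$ and use the value $0$ on $\{1,\dots,a\}$.
2. For $\psi\in\Phi(d-1,s)$, place $\psi+1$ on $\{1,\dots,a+1\}$, the value $1$ on $\{a+2,\dots,m-1\}$, and the value $0$ at $m$.

By Pascal's identity, there are at most $\binom{d+s}{s}$ such profiles. Now consider an $s$-schedule.

Suppose that some $x\le a$ meets $m$. Then $x$ meets all of $a+1,\dots,m$, so the restriction to this interval is an $(s-1)$-schedule. Some $\psi\in\Phi(d,s-1)$ fits it. The corresponding profile of the first kind fits the whole schedule, because an element of value $0$ may meet anything.

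Otherwise no $x\le a$ meets $m$. Choose $\psi\in\Phi(d-1,s)$ that fits the restriction to $\{1,\dots,a+1\}$. Let $\varphi$ be the corresponding profile of the second kind, and note that $\varphi(a+1)=1$. Let $x$ meet $y$.

- If $y\le a+1$, then $\varphi(x)\le\varphi(y)+1$ by the choice of $\psi$.
- If $x\ge a+1$, then $\varphi(x)=1\le\varphi(y)+1$.
- If $x\le a$ and $y>a+1$, then $y\ne m$, so $\varphi(y)=1$. Since $x$ also meets $a+1$, we have $\varphi(x)\le2=\varphi(y)+1$. ⋄

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $d\ge0$ and $N>n-1+\binom{d+s}{s}$. Suppose that all tolerances of a one-pass scheme are at least $\eta>\varepsilon/(d+1)$. Then, for some $f:H\to[0,2\varepsilon]$ and some stateless selector, the scheme fails with probability at least $1/\big(\binom{d+s}{s}+1\big)$.*

*Proof.* We have $M\ge m=\binom{d+s}{s}+1$. Place the profiles of Lemma 3 on the last $m$ ordinary hypotheses and extend them by $0$ to the earlier ones. Together with $f_0$, they give at most $m$ utilities. By Lemmas 2 and 3 with $D=d+1$, every outcome of the coins fails on at least one of them. Their failure probabilities thus sum to at least 1. ⋄

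Theorem 1 with $d=d^*$ and Theorem 2 with $d=d^*-1$ give the exact answer.

**Corollary 1.** *Let $0\le\delta<1/M$. An $(\varepsilon,\delta)$-correct one-pass scheme with all tolerances at least $\eta$ exists if and only if $\eta\le\varepsilon/d^*$. For fixed $s$, we have $d^*=\Theta(M^{1/s})$.*

For constant $\delta$ we need a family in which most profiles fit. We use a peak at an unknown position $z$, followed by steps of geometrically growing length. For integers $R\ge2$, $D\ge1$ and $m\ge R^{D-1}$, and for $z\in\{1,\dots,m\}$, define

$$\varphi_z(t)=\big|\{j\in\{0,\dots,D-1\}:(t-z)\bmod m<R^j\}\big|.$$

**Lemma 4.** *For integers $t$ and $\ell\ge0$, at most $\ell/(R-1)$ values of $z$ satisfy $\varphi_z(t)\ge\varphi_z(t')+2$ for some $t'\in\{t+1,\dots,t+\ell\}$.*

*Proof.* Take such a $z$. Let $u=(t-z)\bmod m$, and let $j\ge0$ be least with $u<R^j$. Then $\varphi_z(t)=D-j\ge2$, so $R^{j+1}\le m$. If $u+\ell<R^{j+1}$, then $\varphi_z(t')\ge D-j-1$ for all $t'$ in question, a contradiction. Hence
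$$\ell\ge R^{j+1}-u>(R-1)R^j\ge(R-1)(u+1).$$
At most $\ell/(R-1)$ values of $u$ satisfy this, and $u$ determines $z$. ⋄

**Theorem 3.** *If a one-pass scheme with all tolerances at least $\eta$ is $(\varepsilon,\frac13)$-correct, even for stateless selectors only, then*
$$\varepsilon/\eta\ \ge\ 1+\lfloor\log_{8s+1}(M/2)\rfloor.$$

*Proof.* Let $D$ be the right-hand side, $R=8s+1$ and $m=M$. Suppose that $D\eta>\varepsilon$. For $z\le M-R^{D-1}$, the function $\varphi_z$ is a profile of height $D$ on $\{1,\dots,M\}$. There are at least $M/2$ such $z$.

By Lemma 2, the reference run is regular with probability at least $2/3$. In a regular run, let $x$ meet exactly $x+1,\dots,x+\ell(x)$. Then $\sum_x\ell(x)\le sM$. By Lemma 4, at most $M/8$ of the profiles do not fit, so at least three quarters of them do. By Lemma 2, the failure probability averaged over these profiles is at least $\frac23\cdot\frac34>\frac13$, a contradiction. ⋄

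This bound is tight up to a constant factor when $s\ge\lambda^2$, where $\lambda=\lceil\log_2M\rceil\ge2$. In that case $d=\lceil2\log_sM\rceil$ is at most $\lambda$, so $\binom{d+s}{d}\ge(s/d)^d\ge s^{d/2}\ge M$ and hence $d^*\le d$. If $M=\lfloor s^\kappa\rfloor$ for a fixed non-integer $\kappa>0$, then the bound and $d^*$ both equal $\lceil\kappa\rceil$ for all large $s$.

A generator can often be restarted. A *$p$-pass scheme* may restart it $p-1$ times and receives the hypotheses in the same order each time.

**Theorem 4.** *Let $N\ge8n$, and allow selectors to depend on the order in which the buffered hypotheses were loaded. If a $p$-pass scheme with all tolerances at least $\eta$ is $(\varepsilon,\frac12)$-correct, then*
$$\varepsilon/\eta\ \ge\ 1+\lfloor\log_{8pb+1}(N/8)\rfloor.$$

*Proof.* Let $D$ be the right-hand side, $R=8pb+1$ and $m=N$. We now use no heavy hypotheses and number all of $H$ as $1,\dots,N$. When $x$ is loaded in pass $i$, it receives the stamp $(i-1)N+x$, which replaces any earlier stamp. The reference answer to a call consists of the $k$ hypotheses with the largest stamps. As before, the selector gives this answer whenever it is permitted.

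Fix the coins and consider the reference run. For each issued stamp $t$, let $t+\ell(t)$ be the last stamp issued while $t$ is present in the buffer. For any integer $v$, all stamps $t$ with $t<v\le t+\ell(t)$ are present at the first load whose stamp is at least $v$. There are thus at most $b$ of them, and $\sum_t\ell(t)\le pbN$.

The function $\varphi_z$ has period $N$, so it has the same value at a hypothesis and at its stamp. By Lemma 4, the run on the utility $\eta\varphi_z$ is the reference run for all but $N/8$ values of $z$.

Let $G$ be the result of the reference run and fix $y\in G$. At most $n\le N/8$ values of $z$ lie in $G$, and at most $R^{D-1}\le N/8$ have $\varphi_z(y)>0$. For at least $5N/8$ values of $z$, the error is therefore at least $D\eta$. Averaging over the coins shows that $D\eta\le\varepsilon$. ⋄

## 7 Pairwise Calls and Total Cost

The anchor idea also gives a general reduction from $n$ solutions to one.

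**Lemma 5.** *Let $\mathcal S$ be a deterministic one-pass scheme for $n=1$ with buffer size $s+1$. Suppose that it has error at most $e$ on every input of at most $M$ hypotheses, without knowing the length. Let $\tau\le\tau'$, and suppose that in any $n$ buffered hypotheses we can find one whose utility exceeds that of each other by at most $\tau'$. Then the $n$-best problem can be solved in one pass with buffer size $b$ and error $e+\tau+\tau'$. Besides running $\mathcal S$, this takes at most $M$ such searches and $sM$ pairwise calls of tolerance $\tau$.*

*Proof.* Put the first $n-1$ hypotheses into a pool $Q$. When $\mathcal S$ asks for an input, it holds at most $s$ hypotheses, so we can load a new hypothesis $y$. Compare $y$ with each hypothesis held by $\mathcal S$, at tolerance $\tau$. If $y$ loses a comparison, discard it and load the next. Otherwise search $Q\cup\{y\}$, pass the element found to $\mathcal S$, and keep the others as the pool. At the end, return $Q$ and the result $a^*$ of $\mathcal S$.

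By induction over these steps, $f(a)\le f(q)+\tau'$ holds for all $a$ held by $\mathcal S$ and all $q\in Q$. Thus $f(a^*)\le f_{\min}+\tau'$, where $f_{\min}$ is the least utility returned. Every input of $\mathcal S$ has utility at most $f(a^*)+e$. Every hypothesis that we discarded exceeds some input of $\mathcal S$ by at most $\tau$. ⋄

**Corollary 2.** *If only pairwise calls of tolerance $\eta$ are allowed, then the least worst-case error of a deterministic one-pass scheme lies between $d^*\eta$ and $(d^*+4)\eta$.*

*Proof.* The lower bound follows from Theorem 2. For the upper bound, note that in a round-robin tournament $f(x)>f(y)+2\eta$ implies that $x$ has more wins than $y$ [2, Theorem 3.1].

Let $\mathcal S$ be anchored selection with $n=1$, buffer size $s+1$ and depth $d^*$, where step (c) takes a round-robin winner of $Y$. The pool is empty, so Equations 4 and 5 depend only on step (b). The last step of the proof of Theorem 1 now loses $2\eta$, and hence $e=(d^*+1)\eta$. Apply Lemma 5 with $\tau=\eta$ and $\tau'=2\eta$, searching for the element with the fewest wins. ⋄

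So far we have considered the finest tolerance, which governs the size of the largest sample. If every call draws fresh examples, the sum over all calls matters too. We let a call of tolerance $\eta$ cost $\eta^{-\alpha}$. Up to logarithmic factors, this is its worst-case sample size, with $\alpha=2$ for bounded averages and $\alpha=4$ for the bounds that [11] gives for its square-root utilities.

**Theorem 5.** *Let $\alpha>0$ and $\beta=\alpha/(\alpha+1)$. The least worst-case total cost of a deterministic one-pass scheme with error at most $\varepsilon$ is*
$$\Theta\big(M^{1/(1-\beta^s)}\,\varepsilon^{-\alpha}\big),$$
*where the constants depend only on $s$ and $\alpha$.*

*Proof.* By scaling we may assume that $\varepsilon=1$.

*Upper bound.* Let $X=M^{1/(1-\beta^s)}$ and $m_j=\lceil X^{\beta^{j-1}-\beta^j}\rceil$ for $j=1,\dots,s$. Since $\alpha(1-\beta)=\beta$, we have
$$m_1\cdots m_s\ge M,\qquad m_1\cdots m_j\le2^jX^{1-\beta^j},\qquad m_j^\alpha\le2^\alpha X^{\beta^j}.$$

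We first treat $n=1$, using registers $1,\dots,s$. Inputs go to register $s$. An empty register stores what it receives. An occupied register $j$ keeps the winner of a pairwise call with tolerance $1/(3sm_j)$. After every $m_j$ receipts, register $j>1$ passes its content to register $j-1$ and becomes empty. At the end, registers $s,\dots,2$ pass on any content in this order, and register 1 holds the result.

A hypothesis is followed through each register $j$ by at most $m_j$ comparisons, so the error is at most $1/3$. Register $j$ receives at most $m_1\cdots m_j$ hypotheses, so its calls cost at most $m_1\cdots m_j(3sm_j)^\alpha=O(X)$.

For general $n$, apply Lemma 5 with $\tau=\tau'=1/3$, using one call $\mathrm{Select}(n-1,\frac13,\cdot)$ per search. This adds a cost of $O(M)=O(X)$.

*Lower bound.* A correct deterministic scheme has a regular reference run, because it must succeed on $f_0$. Let $C$ be the cost of this run. Draw an edge from $x$ to $y$ whenever ordinary hypotheses $x<y$ occur in a common call. Its length $w$ is the least tolerance of such a call.

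Let $f(x)=\min\{2,\operatorname{dist}(x,M)\}$ for ordinary $x$, and let $f=2$ on the heavy hypotheses. All answers of the reference run are permitted for this $f$. The result contains $M$, which has utility $0$. Correctness therefore implies that every ordinary $x$ has a path to $M$ of length at most 1.

For an interval $W\subseteq\{1,\dots,M\}$, let $c(W)$ be the sum of $w^{-\alpha}$ over the edges inside $W$. Put $K_0=1$ and $K_u=3(K_{u-1}+1)$. We claim that, if the schedule restricted to $W$ is a $u$-schedule, then

$$|W|\le K_u\,(1+c(W))^{1-\beta^u}.\tag{6}$$

Every $x<M$ has an outgoing edge and thus meets $x+1$. For $u=0$ this gives $|W|\le1$.

Now let $u\ge1$, let $W$ be nonempty, and write $c=c(W)$. Follow a shortest path from $\min W$ to $M$, and let $x_1<\dots<x_r$ be its vertices in $W$. The $r-1$ edges between them have total length at most 1. By convexity, $c\ge(r-1)^{1+\alpha}$. Hence
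$$r\le2(1+c)^{1-\beta}\qquad\text{and}\qquad r+c\le3(1+c).$$

Removing these vertices leaves intervals $W_1,\dots,W_r$, possibly empty, where $W_i$ directly follows $x_i$. If $W_i$ is nonempty, the path edge leaving $x_i$ jumps over it, so $x_i$ meets all of $W_i$. Each $W_i$ therefore carries a $(u-1)$-schedule. With $\theta=1-\beta^{u-1}$, induction and concavity give

$$|W|\le r+K_{u-1}\sum_{i=1}^r(1+c(W_i))^\theta\le(K_{u-1}+1)\,r^{1-\theta}(r+c)^\theta\le K_u(1+c)^{(1-\beta)(1-\theta)+\theta}.$$

The last exponent equals $1-\beta^u$, which proves Equation 6.

Finally, take $W=\{1,\dots,M\}$ and $u=s$. Some edge has length at most 1, so $c(W)\ge1$. A call contains at most $s+1$ ordinary hypotheses, so $c(W)\le(s+1)^2C$. Equation 6 yields $C=\Omega(X)$. ⋄

## 8 Numerical Comparison

The larger hypothesis space in the experiments of [11] has $N=37{,}717$ elements, of which $n=10$ are sought. Table 2 shows the factor by which each call must be more precise than the final answer. The values are computed from Equations 1 and 3, for buffer sizes of our choice.

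**Table 2.** Required factor $\varepsilon/\eta$ for $N=37{,}717$ and $n=10$

| Buffer size $b$ | 20 | 30 | 50 | 100 | 300 | 1000 |
|---|---|---|---|---|---|---|
| LCM-GSS | 3771 | 86 | 15 | 6 | 3 | 2 |
| Anchored selection ($d^*$) | 8 | 5 | 4 | 3 | 2 | 2 |

The gain is largest when the buffer is a small multiple of $n$. The total costs differ in the same way. For $n=10$, $b=20$ and $\alpha=2$, LCM-GSS makes at least $N/20$ calls of tolerance $\Theta(\varepsilon/N)$, at a cost of $\Omega(N^3/\varepsilon^2)$. The optimum of Theorem 5 is $O(N^{1.018}/\varepsilon^2)$.

## 9 Discussion

For deterministic one-pass black-box schemes, the accumulated error depends only on $N-n$ and on the number $b-n$ of spare slots. Each additional solution costs exactly one slot. Anchored selection attains the optimum, and randomization cannot improve on it when the failure probability is below $1/M$.

At constant confidence, randomization gains at most a constant factor once $b-n\ge\lceil\log_2M\rceil^2$. We have not settled smaller buffers in this regime. For fixed $s\ge2$ and $\delta=1/3$, our bounds place the optimal factor between $\Omega(\log M)$ and $O(M^{1/s})$.

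The lower bounds use an unfavorable enumeration order and a selector that resolves near-ties in favor of newer hypotheses. They do not assert that GSS behaves this way on a particular database. They show that further improvement needs more than the sampler's guarantee, such as its numerical estimates or control over the order of enumeration.

## References

1. J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.
2. M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015. Preliminary version in *Proc. ICALP*, 2009.
3. M. Aliakbarpour, M. Bun, and A. Smith. Hypothesis selection with memory constraints. In *Advances in Neural Information Processing Systems*, 2023.
4. S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proc. STOC*, 2020.
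5. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.
6. A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1:35–54, 1992.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
8. T. Jin, K. Huang, J. Tang, and X. Xiao. Optimal streaming algorithms for multi-armed bandits. In *Proc. ICML*, 2021.

<!-- -->

10. T. Scheffer and S. Wrobel. Finding the most interesting patterns in a database quickly by using sequential sampling. *Journal of Machine Learning Research*, 3:833–862, 2002.
11. T. Scheffer and S. Wrobel. A scalable constant-memory sampling algorithm for pattern discovery in large databases. In *Proc. PKDD*, 2002.
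12. C. Trevisan. Sorting and selection in rounds with adversarial comparisons. arXiv:2310.09483, 2023.
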